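# Covering Number and the Limits of Convex Interpolation in POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP can be solved approximately in time polynomial in the covering number of its reachable beliefs. Practical solvers, however, extend their upper bounds from stored beliefs by *convex interpolation*. We ask whether a small covering number guarantees a small upper bound of this kind, and show that it does not. For effective horizon $H$, we construct POMDPs whose reachable beliefs all lie in *one* ball of radius $|S|^{-J}$, yet closing 2% of the optimality gap requires backups at $2^{\Omega(H/J)}$ beliefs, however these are chosen. A matching upper bound shows that the exponent $H/J$ is correct. The lower bound is unconditional and applies to HSVI2, SARSOP, GapMin, PGVI and grid interpolation. Replacing the minimum in the sawtooth formula by a weighted quantile removes the obstruction, and gives a number of updates linear in both the covering number and the search depth.

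## 1. Introduction

Planning in partially observable Markov decision processes (POMDPs) is intractable in general, but point-based solvers handle many large instances. A standard explanation is the *covering number*. Nearby beliefs have similar optimal values, so a planner needs to examine only one belief in each small ball (Hsu et al., 2007). Zhang et al. (2014) showed that it suffices to cover the beliefs that survive heuristic pruning, and built Packing-Guided Value Iteration (PGVI) on this analysis.

The algorithms in those proofs copy a value from a belief to its neighbours. HSVI2 (Smith & Simmons, 2005), SARSOP (Kurniawati et al., 2008), GapMin (Poupart et al., 2011) and the implementation of PGVI do something different. They bound the value of a new belief by writing it as a convex combination of beliefs that already have bounds. Does a small covering number imply that few stored beliefs suffice for this operation?

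In this paper, we show that the answer is no, and we determine how small the covering radius must be before it becomes yes. Let $H=1/(1-\gamma)$. Suppose that the numbers of actions and observations are bounded and that one ball of radius $|S|^{-J}$ contains every reachable belief. For $2\le J\le cH/\log H$, the worst-case number of beliefs needed to certify the value within $H/2$ is
$$2^{\Theta(H/J)}.$$
For models of size polynomial in $H$, the covering number therefore controls convex interpolation at radius $2^{-\Omega(H)}$, and at no radius $2^{-o(H)}$. A second family requires $2^{\Omega(|S|/\log|S|)}$ beliefs at inverse-polynomial radius. So the curses of history and dimensionality both persist at covering number one.

The key idea is that interpolation amplifies a *hole*, a set of states on which a belief has too little mass. If the agent can shuffle a hole into many positions, a small point set can serve them all only through points with much larger holes. The dynamics then turn a large hole among unlikely states into a small hole among likelier states, and the process repeats.

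The information that interpolation discards is that values are bounded below. We restore it with a *trimmed sawtooth* rule, whose cost per stored point is linear in $|S|$, like that of the usual rule.

## 2. Preliminaries

We consider a finite POMDP $(S,A,Z,T,\Omega,R,\gamma)$ with initial belief $b_0$ and rewards in $[0,1]$, so that values lie in $[0,H]$. The successor of belief $b$ under action $a$ and observation $z$ is $\tau(b,a,z)$. We omit $z$ when $|Z|=1$. The *backup* of a function $V$ is
$$(BV)(b,a)=R(b,a)+\gamma\sum_z Pr(z|b,a)\,V(\tau(b,a,z)).$$
Each policy has an $\alpha$-vector in $[0,H]^S$, and the optimal values $V^*$ and $Q^*(\cdot,a)$ are convex. All norms are $L^1$, $x_+$ is the positive part of $x$, and vector inequalities are coordinatewise.

A heuristic $g$ supplies $Q_g^U$ with $Q^*\le Q_g^U\le H$, and $V_g^U=\max_aQ_g^U$. The usual choice is the Fast Informed Bound (FIB) (Hauskrecht, 2000). When $|Z|=1$, it is $Q_g^U(b,a)=\sum_sb(s)Q(s,a)$, where
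$$Q(s,a)=R(s,a)+\gamma\max_{a'}\sum_{s'}T(s,a,s')Q(s',a'). \tag{1}$$
The initial lower bound $V_f^L$ is a maximum over $\alpha$-vectors of policies, usually the blind policies that repeat one action.

**Definition 1** (Hsu et al., 2007). *The $r$-covering number of a set of beliefs is the least number of balls of radius $r$ whose union contains it.*

We write $\mathcal C(r)$ for the covering number of all beliefs reachable from $b_0$. Fix $\epsilon\in(0,H)$. Following Zhang et al. (2014), $\mathcal C^{g,U}_{f,L}(r)\le\mathcal C(r)$ covers only the paths on which every action satisfies $Q_g^U(b,a)\ge V^*(b)$ and every belief at depth $d$ satisfies $V_g^U(b)-V_f^L(b)>\epsilon\gamma^{-d}$. For a reward range of length one, their depth and radius are
$$h=\lceil\log_\gamma(\epsilon/H)\rceil,\qquad \delta=\epsilon/(\gamma H^2).$$

We next define the best bound that interpolation can extract from a set of points.

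**Definition 2.** *Let $P$ be a finite set of beliefs, not necessarily reachable. Let $Q_0(\cdot,a)$ be the largest convex function below $Q_g^U(\cdot,a)$. With $V_i=\max_aQ_i$, let $Q_{i+1}(\cdot,a)$ be the largest convex function that is at most $Q_i(\cdot,a)$ everywhere and at most $(BV_i)(p,a)$ at each $p\in P$. The hull bound of $P$ is $Q_P=\lim_iQ_i$, with $V_P=\max_aQ_P$.*

**Lemma 1.**

*(a) $Q_P(\cdot,a)$ is convex, $Q^*\le Q_P\le Q_g^U$, and $Q_P(p,a)\le(BV_P)(p,a)$ for $p\in P$.*

*(b) Let $\phi$ be affine. If $\phi\le Q_g^U(\cdot,a)$ everywhere and $\phi(p)\le(BV_P)(p,a)$ for all $p\in P$, then $\phi\le Q_P(\cdot,a)$ everywhere.*

*Proof.* The $Q_i$ decrease, and by induction they stay above the convex function $Q^*$. Passing to the limit gives (a). For (b), use $BV_P\le BV_i$ to obtain $\phi\le Q_i(\cdot,a)$ by induction. □

A *hull solver* obtains each of its upper bounds in one of four ways: from the heuristic, by a backup, by a convex combination of earlier bounds on the same function, or by maximizing over actions. Let $P$ be the set of beliefs at which it performs backups. By Lemma 1(a) and induction, none of its bounds falls below $Q_P$ or $V_P$, and neither does any limit of them.

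This class includes the four solvers named above, with either sawtooth or linear-programming interpolation. It also includes grid bounds (Lovejoy, 1991) and the tighter informed bounds of Krale et al. (2025). We count only $|P|$. Repeated backups and all other computation are free.

## 3. Related Work

Hsu et al. (2007) proved that planning is polynomial in $\mathcal C$. Zhang et al. (2014) replaced $\mathcal C$ by $\mathcal C^{g,U}_{f,L}$ and stated a bound of $h^2\mathcal C^{g,U}_{f,L}(\delta/2)|A||Z|$ updates for PGVI. They contrasted it with the $O(h|A|^h|Z|^h)$ guarantee for HSVI2 (Smith, 2007). Later work uses depth-dependent covers (Grover & Dimitrakakis, 2021) and applies covers to offline learning (Zhu & Lu, 2026). We know of no earlier result separating convex interpolation from covering. General hardness theorems cannot supply one, since these instances are solvable in polynomial time.

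Lipschitz upper bounds have been added to HSVI in richer models: by Horák et al. (2023) for one-sided games, and by Fehr et al. (2018) for belief-dependent rewards. Section 5 borrows the slack-and-packing argument of Horák et al. Our lower bounds show that such an addition can save an exponential number of updates in ordinary POMDPs.

There are parallels in the study of switched linear systems. Taking downward closures of invariant polytopes is a standard device for positive systems (Guglielmi & Protasov, 2013), with large savings reported in practice (Mejstrik & Protasov, 2024). The trimmed sawtooth uses the same monotonicity. Ahmadi & Jungers (2015) prove lower bounds on the complexity of Lyapunov functions, with no covering condition.

Our construction uses the expanders of Kassabov (2007) and two moment arguments familiar from limited independence (Schmidt et al., 1995).

## 4. Complexity of Interpolation-Based POMDP Planning

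In the lower bounds, $g$ is FIB or any looser heuristic, such as QMDP. Using the output of another hull solver as the heuristic only adds that solver's points to $P$.

**Theorem 1.** *There are absolute constants $L$ and $c>0$ with the following property. Let $H\ge2$ and $1\le J\le cH/\log_2H$ be integers, and let $\theta\in(0,1]$. There is a POMDP with $\gamma=1-1/H$, one observation, at most $L$ actions and $H^{10}\le|S|\le H^{11}$, such that:*

*(i) for one full-support belief $\mu$, every reachable belief $b$ satisfies $\|b-\mu\|\le|S|^{-J}$ and $b\ge(1-\theta)\mu$;*

*(ii) $V^*(b_0)\le3$;*

*(iii) $V_P(b_0)\ge(\theta-0.01)H$ whenever $|P|\le2^{cH/J}$.*

With $\theta=1$, the upper bound stays within 1% of the trivial bound $H$, although the true value is at most 3. With $\theta=1/2$, every reachable belief has full support, so the effect does not depend on zero probabilities.

The second lower bound is in terms of the number of states.

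**Theorem 2.** *For all integers $d\ge1$ and $K\ge5$, there is a POMDP with one observation, $|S|=3dK$, $|A|\le|S|^2$ and $H=400|S|$, such that $\mathcal C(2^{1-K})=1$ and $V^*(b_0)\le0.7H$, while $V_P(b_0)\ge0.99H$ whenever $|P|<(3/2)^d$.*

Taking $K=\Theta(\log d)$ gives any desired inverse-polynomial radius and a lower bound of $2^{\Omega(|S|/\log|S|)}$. Before proving the theorems, we describe their common construction.

### 4.1. A Layered POMDP

Fix integers $q\ge3$, $d\ge1$ and $K\ge2$, and put $n=qd$. Split the *positions* $[n]$ into $D=[d]$ and $F=[n]\setminus D$. The states are $S=[K]\times[n]$, and the first coordinate is the *layer*. For $E\subseteq[n]$, write $E_j=\{j\}\times E$.

Let $\Sigma$ be a set of permutations of $[n]$ containing the identity. There is one observation, and there are two kinds of action.

- Each $\sigma\in\Sigma$ sends $(j,x)$ to $(j,\sigma x)$.
- The action *exchange* sends each state of $F_j$ to a uniformly random state of $D_{j+1}$, and each state of $D_{j+1}$ to a uniformly random state of $F_j$, for all $j<K$. It fixes the states of $D_1$ and $F_K$.

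The reward is 0 on $F_K$ and 1 elsewhere.

Let $\mu$ be uniform within each layer, with $\mu(D_j)=\kappa(q-1)^{j-1}$ and $\mu(F_j)=\kappa(q-1)^j$, where $\kappa$ is a normalizing constant. Since $\mu(F_j)=\mu(D_{j+1})$, every action preserves $\mu$. From $\mu(F_K)\le1$ we get $\kappa\le(q-1)^{-K}$. Summing the geometric series gives $\mu(F_K)\ge1-2/q$.

The initial belief has a hole on $D_1$:
$$b_0=(1-\theta)\mu+\theta\,\mu(\,\cdot\mid S\setminus D_1).$$
Stochastic matrices preserve order and do not increase $L^1$ distance. So every reachable $b$ satisfies $b\ge(1-\theta)\mu$ and $\|b-\mu\|\le2\kappa$, and has expected reward at most $2/q+\kappa$. Hence
$$\|b-\mu\|\le2(q-1)^{-K},\qquad V^*(b_0)\le\big(2/q+(q-1)^{-K}\big)H. \tag{2}$$

The next definition says that shuffling can force a hole to grow from $D$ to $F$. A *word* is a product of $m$ elements of $\Sigma$. We write $\operatorname{avg}_Ey$ for the average of a vector $y$ over $E$.

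**Definition 3.** *An $(m,N,\Lambda)$-ladder with $e$ steps is a sequence $\mathcal E_0=\{D\},\mathcal E_1,\dots,\mathcal E_e=\{F\}$ of families of nonempty subsets of $[n]$ with the following property. For every $i<e$, every $E\in\mathcal E_i$ and every set $\mathcal Y$ of at most $N$ nonnegative vectors in $\mathbb R^n$, there is a word $\sigma$ such that each $y\in\mathcal Y$ has some $E'\in\mathcal E_{i+1}$ with*
$$\operatorname{avg}_{E'}y\le\Lambda\operatorname{avg}_{\sigma E}y. \tag{3}$$

**Lemma 2.** *Suppose that such a ladder exists and that every position can be moved into $D$ by a word. If $|P|\le N$, then*
$$V_P(b_0)\ge H-t^*-(1-\theta)\Lambda^{eK}H,\qquad t^*=m+2+K\big(e(m+1)+1\big).$$

*Proof.* We first bound the heuristic using (1). A state $s\in D_j$ has $Q(s,\mathrm{id})=H$. Permutation actions are deterministic, so every state has $\max_aQ(s,a)\ge\gamma^mH$. It follows that $Q(s,\mathrm{id})\ge\gamma^{m+1}H$ for all $s$, and then that
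$$Q_g^U\ge\gamma^{m+2}H\ge H-m-2.$$

Let $\rho_{j,E}(b)=b(E_j)/\mu(E_j)$. For $t\ge m+2$ and $M\ge0$, let $[j,E,t,M]$ denote the assertion
$$V_P(b)\ge H-t-M\rho_{j,E}(b)\quad\text{for all beliefs } b.$$
The right side is affine and lies below $Q_g^U$. By Lemma 1(b), it suffices to bound it on $P$ by the backup of a single action. Since rewards are nonnegative and $V_P\le H$, we always have
$$(BV_P)(p,a)\ge V_P(\tau(p,a))-1.$$
This gives two rules.

*Move.* Suppose that an action $a$ satisfies $\rho_{j',E'}(\tau(b,a))=\rho_{j,E}(b)$ for all $b$. Then $[j',E',t,M]$ implies $[j,E,t+1,M]$. This applies to $\sigma\in\Sigma$ with $(j',E')=(j,\sigma E)$. It also applies to exchange with $E=F$ and $(j',E')=(j+1,D)$.

*Grow.* Suppose that each $p\in P$ has a set $E'$ such that $[j,E',t,M]$ holds and $\rho_{j,E'}(p)\le\Lambda\rho_{j,E}(p)$. Then $[j,E,t+1,\Lambda M]$ holds, because
$$(BV_P)(p,\mathrm{id})\ge V_P(p)-1\ge H-t-1-\Lambda M\rho_{j,E}(p).$$

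Now suppose that $[j,E',t,M]$ holds for all $E'\in\mathcal E_{i+1}$, and let $E\in\mathcal E_i$. Apply Definition 3 to the restrictions of the points of $P$ to layer $j$. Since $\mu$ is uniform on that layer, (3) and Grow give $[j,\sigma E,t+1,\Lambda M]$. Then $m$ applications of Move give $[j,E,t+m+1,\Lambda M]$.

Repeating the identity action earns $H(1-b(F_K))$, and $V_P\ge V^*$, so $[K,F,m+2,H]$ holds. Descend the ladder from $F$ to $D$ in layer $K$, pass to $F$ in layer $K-1$ by exchange, and continue. We arrive at $[1,D,t^*,\Lambda^{eK}H]$. Finally, $\rho_{1,D}(b_0)=1-\theta$. □

### 4.2. Proofs of the Lower Bounds

*Proof (of Theorem 2).* Take $q=3$ and $\theta=1$. Let $\Sigma$ consist of the identity and all transpositions. With $m=n$, every permutation is a word. Let $\mathcal E_1$ contain all sets of size $2d$. We claim that $\{D\},\mathcal E_1,\{F\}$ is a ladder with $\Lambda=d$, for any $N<(3/2)^d$.

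For $y\in\mathcal Y$, let $W_y$ hold the positions of its $d$ largest entries. A uniformly random permutation has $\sigma D\cap W_y=\emptyset$ with probability at most $(2/3)^d$. So some $\sigma D$ meets every $W_y$, and then (3) holds with $E'=[n]\setminus W_y$. For the second step, choose $\sigma$ with $\sigma E=F$.

Here $t^*\le4Kn=0.01H$, so Lemma 2 and (2) give the theorem. □

Theorem 1 needs much shorter words. Kassabov (2007, Theorem 3) proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are expanders, with an expansion constant independent of $n$. We use the following consequence.

**Lemma 3.** *There are absolute integer constants $L,c_1$ such that, for every $n$, some set $\Sigma$ of fewer than $L$ permutations, including the identity, has the following property. If $2\le k\le n$ and $m\ge c_1k\log_2n$, there is a random word $\sigma$ under which the image of each $k$-tuple of distinct positions is within $L^1$ distance $n^{-k}$ of uniform on such tuples.*

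*Proof.* Take Kassabov's generators, their inverses and the identity. The lazy walk on the Cayley graph has all nontrivial eigenvalues in $[0,\lambda]$ for an absolute $\lambda<1$. The induced walk on $k$-tuples is a symmetric quotient of it and inherits this bound. By Cauchy–Schwarz, its distance from uniform after $m$ steps is at most $n^{k/2}\lambda^m$. □

**Lemma 4.** *Let $n=q^{10}$ and $d=q^9$, and let $k$ be even with $2\le k\le q$. Take $\Sigma$ from Lemma 3 and $m=10c_1k\lceil\log_2q\rceil$. For every $N<q^k/2$, there is an $(m,N,q/(q-1))$-ladder with three steps. Moreover, any $k$ positions can be moved into $D$ by a word.*

*Proof.* Put $u=q^8$. Let $\mathcal E_1$ contain all sets of size $n-u$, and $\mathcal E_2$ all sets of size $n-k$. For the first two steps, we show that the random word of Lemma 3 violates (3) for a fixed $y$ with probability at most $2q^{-k}$. A union bound over $\mathcal Y$ then supplies the required word.

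*Step 1: $E=D$.* Let $E'$ be the complement of the positions of the $u$ largest entries of $y$. If the $u$-th largest entry is zero, (3) is immediate. Otherwise, scale that entry to 1, put $\bar y=\min(y,1)$, and let $\nu=\operatorname{avg}_{[n]}\bar y$. Then $\nu\ge u/n=q^{-2}$ and $\nu\ge\operatorname{avg}_{E'}y$. If (3) fails, then
$$X:=\sum_{x\in D}\big(\bar y(\sigma x)-\nu\big)<-d\nu/q\le-q^6.$$

Under a uniform permutation, $X$ is a centred sum sampled without replacement. The expectation of a convex function of such a sum is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Symmetrizing the independent terms gives symmetric variables in $[-1,1]$, whose even moments are at most those of a standard Gaussian. So the $k$-th moment under a uniform permutation is at most $(kd)^{k/2}\le q^{5k}$.

The expansion of $X^k$ has $d^k$ terms. Each is bounded by 1 in absolute value and depends on at most $k$ values of $\sigma$. For the random word, therefore, $\mathbf E X^k\le q^{5k}+d^kn^{-k}\le2q^{5k}$. Markov's inequality bounds the failure probability by $2q^{-k}$.

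*Step 2: $E=[n]\setminus W$ with $|W|=u$.* Let $E'$ be the complement of the positions of the $k$ largest entries of $y$. As before, we may assume that the $k$-th largest entry is 1. Put
$$\bar y=\min(y,1),\qquad Y=\sum_x\bar y(x)\ge k,\qquad X=\sum_{x\in W}\bar y(\sigma x).$$
Then $\operatorname{avg}_{E'}y=(Y-k)/(n-k)$ and $\operatorname{avg}_{\sigma E}y\ge(Y-X)/(n-k)$. So failure of (3) implies $X>k+(Y-k)/q$.

Let $G$ be the sum of $\prod_i\bar y(\sigma x_i)$ over ordered $k$-tuples of distinct elements of $W$. Since $\bar y\le1$ and $k\le q$, failure implies
$$G\ge X(X-1)\cdots(X-k+1)\ge(Y/q)^k.$$
Under a uniform permutation, $k$ given positions all lie in $\sigma W$ with probability at most $(u/n)^k$, so $G$ has mean at most $(uY/n)^k$. The random word adds at most $u^kn^{-k}$ to this mean. Thus $\mathbf EG\le2(Y/q^2)^k$, and Markov's inequality again gives $2q^{-k}$.

*Step 3: $E=[n]\setminus W$ with $|W|=k$.* There are fewer than $n^k$ tuples of $k$ distinct positions, so every target tuple has positive probability in Lemma 3. In particular, some word has $\sigma W\subseteq D$. Then $F\subseteq\sigma E$, and (3) holds with $E'=F$ because $|E|/|F|\le q/(q-1)$. □

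*Proof (of Theorem 1).* Set $c=1/(1.6\cdot10^6c_1)$, $q=H$, $d=q^9$ and $K=12J$. Let $k$ be the largest even integer for which
$$m=10c_1k\lceil\log_2H\rceil\le\frac{H}{20000J}.$$
The assumption on $J$ gives $2\le k\le H$ and $(k/2)\log_2H\ge cH/J$. Hence $2^{cH/J}\le q^{k/2}<q^k/2$, and Lemma 4 applies. We also have $H\ge20000J$, so $|S|=Kq^{10}\le q^{11}$.

Since $(q-1)^{12}\ge q^{11}(q-12)\ge2q^{11}$, the radius in (2) is at most $q^{-11J}\le|S|^{-J}$. This proves (i), and (2) also gives (ii).

In Lemma 2, we have $t^*\le8Km\le0.005H$ and $\Lambda^{3K}\le(1-36J/H)^{-1}\le1.002$. This gives (iii). □

### 4.3. A Matching Upper Bound

Each layer of the construction magnifies a hole by a factor polynomial in $|S|$. We now show that one round of interpolation need never lose more than such a factor. The result holds for every POMDP and every heuristic.

**Theorem 3.** *Let $1\le J\le h$ be an integer, and let $\beta=\epsilon/(3JH|S|)$. There is a set $P$ with $V_P(b_0)\le V^*(b_0)+2\epsilon$ and*
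$$|P|\le2h\,(|A||Z|)^{h/J}\,\mathcal C(\beta^J).$$

*Proof.* We divide the horizon into $J$ blocks of length $\ell=\lceil h/J\rceil$ and interpolate only between blocks.

Extend $V_P$ and $V^*$ homogeneously to nonnegative vectors, and put $\Delta=V_P-V^*$. Then $0\le\Delta(x)\le H\|x\|$. The function $V_P$ is subadditive and $V^*$ is monotone, so
$$\Delta(x)\le\Delta(y)+H\|x-y\|\qquad\text{if }0\le y\le x. \tag{4}$$
Let $M_{az}(s,s')=T(s,a,s')\Omega(a,s',z)$, and let $M_w$ be the product of these matrices along a history $w$. If $x$ is a nonnegative multiple of a point of $P$, Lemma 1(a) gives
$$\Delta(x)\le\gamma\max_a\sum_z\Delta(xM_{az}). \tag{5}$$

Put $t_j=\beta^{J-j}$. Choose one reachable *representative* from each ball of a smallest $t_0$-cover, with $b_0$ among them. Every reachable belief is within $2t_0$ of a representative, and hence within $t_0$ of it in each coordinate. For a representative $b$ and $0\le j<J$, define
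$$b^{(j)}=(b-t_j\mathbf 1)_+.$$
Let $P$ consist of the normalizations of all nonzero vectors $b^{(j)}M_w$ with $|w|<\ell$. Then $|P|\le J\ell(|A||Z|)^{\ell-1}\mathcal C(t_0)$, which is within the stated bound.

Let $\Delta_j$ be the maximum of $\Delta(b^{(j)})$ over representatives. Fix $b$ and $j$. Applying (5) for $\ell$ steps produces a policy tree whose leaves $w$ satisfy
$$\Delta(b^{(j)})\le\gamma^\ell\sum_w\Delta(b^{(j)}M_w),\qquad \sum_w\|xM_w\|=\|x\|\ \text{ for all }x\ge0.$$
In particular, $\Delta_{J-1}\le\gamma^\ell H$.

For $j<J-1$, put $\pi_w=\|bM_w\|$ and $\eta_w=\|(b-b^{(j)})M_w\|$. Then $\sum_w\pi_w=1$ and $\sum_w\eta_w\le|S|t_j$. The leaves with $\eta_w>\pi_wt_{j+1}/2$ have total weight $\sum\pi_w\le2|S|\beta$, so together they contribute at most $2H|S|\beta$.

At any other leaf with $\pi_w>0$, the belief $bM_w/\pi_w$ is reachable. Let $\hat b$ be its representative. Since $t_0\le t_{j+1}/2$, we have $b^{(j)}M_w\ge\pi_w(\hat b-t_{j+1}\mathbf 1)$. The left side is nonnegative, so $b^{(j)}M_w\ge\pi_w\hat b^{(j+1)}$. The masses of these two vectors differ by at most $\pi_w|S|t_{j+1}\le\pi_w|S|\beta$. By (4), the leaf contributes at most $\pi_w(\Delta_{j+1}+H|S|\beta)$. Therefore
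$$\Delta_j\le\gamma^\ell\Delta_{j+1}+3H|S|\beta.$$
Finally, (4) gives $\Delta(b_0)\le\Delta_0+H|S|\beta$. Unrolling the recurrence yields $\Delta(b_0)\le\gamma^hH+3JH|S|\beta\le2\epsilon$. □

**Corollary 1.** *Let $H$ and $2\le J\le cH/\log_2H$ be integers. Consider POMDPs with effective horizon $H$, $|S|\ge H$, $|A||Z|\le L$ and $\mathcal C(|S|^{-J})=1$, with FIB as the heuristic. The worst-case size of the smallest $P$ with $V_P(b_0)\le V^*(b_0)+H/2$ is $2^{\Theta(H/J)}$.*

*Proof.* The lower bound is Theorem 1 with $\theta=1$. For the upper bound, apply Theorem 3 with $\epsilon=H/4$ and $\lfloor J/2\rfloor$ blocks. Then $h\le2H$ and $\beta\ge|S|^{-2}$, so $|P|\le4HL^{6H/J}=2^{O(H/J)}$. □

### 4.4. Consequences for the Returned Policy

A loose upper bound also misdirects the search. Consider a hull solver that starts from FIB and the blind policies and uses standard $\alpha$-vector backups. Call it *action optimistic* if it reaches its backup points by following actions with the highest upper bound, as HSVI2, SARSOP and PGVI do.

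**Corollary 2.** *For all large integers $H$, there is a POMDP with effective horizon $H$, polynomially many states, bounded $|A||Z|$ and $\mathcal C(H^{-10})\le5$, on which the policy of every action optimistic hull solver loses more than $0.4H$ throughout its first $2^{cH}$ updates.*

*Proof.* Start from Theorem 1 with $J=\theta=1$. Add an action *exit* and four states $s_0,s_1,s_2,s_\perp$, with $s_0$ the new initial state.

- At $s_0$, each old action pays 1 and draws the next state from the old $b_0$. Exit leads to $s_1$.
- At $s_1$, exit leads to $s_2$, and old actions lead to $s_\perp$.
- From an old state, exit leads to $s_\perp$.
- The states $s_2$ and $s_\perp$ are absorbing. Old actions pay $1/2$ at $s_2$.

All other new rewards are zero. Exiting twice and then repeating an old action earns $\gamma^2H/2$. A policy that starts with an old action earns at most 4.

A belief supported on old states is a convex combination only of such beliefs, so the proof of Lemma 2 applies unchanged on that face of the simplex. The upper bound of the identity action at $s_0$ therefore stays above $0.99\gamma H$, while that of exit is at most $H/2$. At reachable old beliefs, exit has upper bound zero and old actions have positive reward. So the search never follows exit.

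Each stored $\alpha$-vector is the value of an action sequence. Initially, the only stored sequence that begins with exit repeats it forever. While this holds, exit followed by any stored sequence earns zero at every visited belief, and old actions earn a positive amount. No backup then selects exit, so the property persists. The returned policy thus begins with an old action, whether it is read from the best $\alpha$-vector or from one-step lookahead. □

With $\epsilon=H/5$, Theorem 3 of Zhang et al. (2014) would give a loss of at most $0.4H$ after $O(H^2)$ updates. It therefore does not hold for the sawtooth representation used in their implementation. Its proof treats a belief near a finished belief as finished, although the upper bound there may still be large. Their Theorems 1 and 2 copy values directly and are not affected by this example.

## 5. Trimmed Sawtooth Value Iteration

The affine functions in Lemma 2 take very negative values at some states. No policy has such an $\alpha$-vector, but convexity alone cannot exclude one. In this section, we add the missing constraint $\alpha\ge0$.

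### 5.1. Overview

Let $\bar v(s)$ be the value of $V_g^U$ at the belief concentrated on $s$. For a set $\Upsilon$ of pairs $(p,v)$ with $v\ge V^*(p)$, define
$$V^U(b)=\min\Big\{V_g^U(b),\ \min_{(p,v)\in\Upsilon}\ \min_{\lambda\ge0}\big[\lambda v+\bar v\cdot(b-\lambda p)_+\big]\Big\}. \tag{6}$$
This is an upper bound on $V^*$, because $b\le\lambda p+(b-\lambda p)_+$ and the vector of every policy satisfies $0\le\alpha\le\bar v$ and $\alpha\cdot p\le v$.

The usual sawtooth fixes $\lambda=\min_{s:p(s)>0}b(s)/p(s)$, so (6) is never looser for the same points and corner values. The bracket is convex in $\lambda$, with right derivative
$$v-\sum_{s:\,b(s)>\lambda p(s)}\bar v(s)p(s).$$
Its minimizer is thus a weighted quantile of the ratios $b(s)/p(s)$, which weighted selection finds in $O(|S|)$ time.

Let $V^L$ be the maximum of the stored $\alpha$-vectors, initially $V_f^L$. Put $\mathrm{gap}=V^U-V^L$ and $Q^U=\min\{Q_g^U,BV^U\}$. For $d\ge1$, put $\epsilon_d=\epsilon\gamma^{-d}+\epsilon/\gamma$. We start with $\Upsilon=\emptyset$ and call SOLVE$(b_0,0)$ if $\mathrm{gap}(b_0)>2\epsilon$.

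**Algorithm 1** SOLVE$(b,d)$.

1. Choose $a^*\in\arg\max_aQ^U(b,a)$.
2. If some successor $b'=\tau(b,a^*,z)$ has $\mathrm{gap}(b')>\epsilon_{d+1}$, call SOLVE$(b',d+1)$ and go to step 1.
3. Otherwise, perform one update and return. The update adds $(b,Q^U(b,a^*))$ to $\Upsilon$ and adds the standard backup $\alpha$-vector at $b$.

### 5.2. Convergence

**Theorem 4.** *The algorithm stops with $\mathrm{gap}(b_0)\le2\epsilon$ after at most $h\,\mathcal C^{g,U}_{f,L}(\delta/2)$ updates and at most twice as many executions of step 1. The policy of the best stored $\alpha$-vector at $b_0$ is $2\epsilon$-optimal.*

*Proof.* Suppose that a call at $(b,d)$ stores $v$ and $\alpha$. All successors under $a^*$ have gap at most $\epsilon_{d+1}$, so
$$v-\alpha\cdot b\le(BV^U)(b,a^*)-(BV^L)(b,a^*)\le\gamma\epsilon_{d+1}.$$
At the root, the right side equals $2\epsilon$. For $d\ge1$, it equals $\epsilon_d-H\delta$.

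Let $d\ge1$ and $\|b'-b\|\le\delta$. Taking $\lambda=1$ in (6) gives $V^U(b')\le v+H\delta/2$. Also $V^L(b')\ge\alpha\cdot b-H\delta/2$. So $\mathrm{gap}(b')\le\epsilon_d$ from then on. Calls at the same depth do not overlap in time, and their beliefs are therefore pairwise more than $\delta$ apart.

Every chosen action satisfies $Q_g^U(b,a^*)\ge Q^U(b,a^*)\ge V^*(b)$. Every call at depth $d$ satisfies $V_g^U(b)-V_f^L(b)>\epsilon\gamma^{-d}$. All calls thus lie in the space covered by $\mathcal C^{g,U}_{f,L}$, and each ball of radius $\delta/2$ holds at most one call per depth.

Since $\epsilon_h>H$, only depths $0,\dots,h-1$ occur. Each call performs one update, and each execution of step 1 either starts a call or ends one. □

This bound is smaller by a factor of $h|A||Z|$ than the one stated for PGVI. The packing appears only in the proof, so the algorithm needs no separate packing container.

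## 6. Conclusion

We showed that a small covering number does not make convex interpolation efficient, even with the best possible choice of beliefs. With bounded action and observation sets, a single ball of radius $|S|^{-J}$ leaves a worst-case cost of $2^{\Theta(H/J)}$ points. No sampling strategy can avoid this cost, because it belongs to the representation of the upper bound. The trimmed sawtooth avoids it by also using the fact that values are bounded below.

These are worst-case results, and the constants in Theorem 1 are large. We have not measured how much trimming saves on existing benchmarks.
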